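\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ns}[1]{\|#1\|_{\ast}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\LARGE\bf On multi-topic personal recommendations in social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

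\begin{document}
\maketitle

\begin{abstract}
A recommendation usually concerns several topics, and an individual with confirmation bias may discount all of it because of a disagreement on one. For a single topic and a Gaussian influence function, greedy recommendations are known to be optimal for reaching an extreme target. We determine what replaces them when there are several topics, on any strongly connected network and for heterogeneous sensitivities. If the constraint on the recommendations is inactive, the set of reachable average opinions is convex, and its boundary is reached only by pushing all agents towards one fixed linear objective. The optimal control of the average then reduces exactly to a convex program with one variable per topic. For any closed convex constraint set with the origin in its interior, we find the minimum time to bring a fixed network to a target, to leading order in the limit of strong confirmation bias. For a unanimous initial opinion the answer is in closed form. If this opinion is positively aligned with the target but not parallel to it, the average opinion under every asymptotically optimal policy follows a hyperbola. In the same limit, the greedy policy can be slower than optimal by an arbitrarily large factor, already with two topics.
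\end{abstract}

\section{Introduction}\label{sec:intro}

A news article, a video, or a party program takes a position on several issues at once, and its audience tends to accept or dismiss it as a whole. A recommender that challenges a user on one topic therefore loses influence on the others, including those on which it agrees with the user. With several topics, the recommender must decide both how hard to push and which route through the opinion space to take.

Gr\"unter, Johansson, and Fontan \cite{GJF} recently proposed a model of personal recommendations that combines DeGroot averaging \cite{DeGroot} with a Gaussian influence function in the spirit of \cite{Deffuant}. For scalar opinions, a common sensitivity, and a target at the end of the opinion interval, they prove that the greedy policy is optimal at every horizon. The proof uses the order of the real line, where the choice of a route does not arise. Other work on scalar opinions includes finite-horizon campaign design \cite{Campaign} and bounds on the steady states that a recommender can reach in a linear model \cite{Sprenger}. For several topics, recommendations over a network are designed by infinite-horizon optimal control in \cite{Mariano}, and first-order optimality conditions for a bounded-confidence model with controlled topic weights are derived in \cite{Bartel}. In the geometric models of \cite{Hazla,Dean}, opinions lie on a sphere and agents do not interact. It is already observed in \cite{Hazla} that an optimal campaign need not promote its target directly. To our knowledge, neither the finite-horizon reachable set nor the minimum time has been determined for a multi-topic network with confirmation bias.

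We study both questions for the model of \cite{GJF} with vector opinions, and obtain three results. First, when the constraint on the recommendations is inactive, the set of reachable average opinions is convex, although the dynamics are nonlinear in both the state and the input. Its support function is given by a scalar greedy recursion, and we identify all inputs that reach its boundary (Theorem~\ref{thm:convex}). Second, for a convex constraint set such as a cube, we find the minimum time to a target up to $o(\alpha)$ as the sensitivity $\alpha$ tends to infinity (Theorem~\ref{thm:time}). For example, identical isotropic agents that start at $z$ need
\begin{equation*}
\frac{\alpha}{1-a}\Big(\|y-z\|\,\|y+z\|+\|y\|^2-\|z\|^2\Big)+o(\alpha)
\end{equation*}
steps to reach an interior target $y$ with $y^\top z\ge0$, where $a$ is the weight of the social term. If $y^\top z>0$ and $y,z$ are not parallel, the optimal route is asymptotically unique and is an arc of a hyperbola (Theorem~\ref{thm:route}). Third, in the same limit, the greedy policy has no constant-factor guarantee with two topics (Theorem~\ref{thm:greedy}).

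Our convexity proof builds on two earlier ideas. One is the scalar comparison argument of \cite[Thm.~3]{GJF}. The other is the principle that a continuous family of maximizers of linear objectives forces convexity, used for joint numerical ranges in \cite{Gutkin} and developed in general in \cite{CDRS}. What connects them is that the best response of an agent along a direction depends only on the component of its opinion along that direction.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:finite} treats finite horizons, and Section~\ref{sec:time} the minimum time. Section~\ref{sec:example} evaluates the formulas on examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} The all-ones vector is $\1$, and $\|\cdot\|$ is the Euclidean (for matrices, Frobenius) norm. We write $s_+=\max\{s,0\}$; this operation and inequalities act entrywise on vectors. The segment between $x$ and $x'$ is $[x,x']$, while $\conv$ and $\inte$ denote convex hull and interior. The support function of a compact convex set $\K$ is $p\mapsto\max_{x\in\K}p^\top x$.

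\section{Model and Problem Formulation}\label{sec:model}

Each of $n$ agents holds an opinion $x_i(t)\in\R^d$ on $d$ topics and receives a recommendation $u_i(t)\in\U\subseteq\R^d$. The opinions evolve according to
\begin{align}
x_i(t+1)&=a\sum_{j}w_{ij}x_j(t)+(1-a)\psi_i(x_i(t),u_i(t)),\notag\\
\psi_i(x,u)&=u\exp\big(-\alpha(u-x)^\top A_i(u-x)\big).
\label{eqn:model}
\end{align}
Here $a\in(0,1)$, and $\alpha>0$ is the overall strength of the confirmation bias. The symmetric positive definite matrix $A_i$ describes how sensitive agent $i$ is to disagreement on each topic. The model of \cite{GJF} is the case $d=1$, $A_i=1$, $\U=[-1,1]$, with $W=[w_{ij}]$ symmetric. For $d\ge2$ the topics are coupled, because one acceptance factor multiplies the whole recommendation. The following assumption holds throughout.

\begin{assumption}\label{ass:main}
The matrix $W$ is row-stochastic and irreducible. The set $\U$ is closed and convex, $0\in\inte\U$, and $x_i(0)\in\U$ for all $i$.
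\end{assumption}

Since $\psi_i(x,u)\in[0,u]$, the opinions stay in $\U$. Let $X(t)\in\R^{n\times d}$ have rows $x_i(t)^\top$, and let $\pi>0$ satisfy $\pi^\top W=\pi^\top$ and $\pi^\top\1=1$. The \emph{average opinion} is $\bar x=\sum_i\pi_ix_i$, which is the arithmetic mean if $W$ is symmetric. We also set
\begin{equation*}
S_i=A_i^{-1},\qquad S=\sum_i\pi_iS_i,\qquad \eps=\frac{1-a}{2\alpha}.
\end{equation*}

The \emph{neutral} recommendations $u_i=x_i$ give $X(t+1)=PX(t)$ with $P=aW+(1-a)I$, and leave $\bar x$ unchanged. The matrix $P$ is primitive. Hence there are $C_0>0$ and $\gamma\in(0,1)$ such that, with $J=I-\1\pi^\top$, every recursion $Y(t+1)=PY(t)+B(t)$ satisfies
\begin{equation}
\|JY(t)\|\le C_0\gamma^t\|JY(0)\|+C_0\sum_{k<t}\gamma^{t-1-k}\|B(k)\|.
\label{eqn:mixing}
\end{equation}

Let $\Reach_T$ be the set of values of $\bar x(T)$ attainable from $X(0)$ with inputs in $\U$. Given a target $y\in\U$, we ask: (i) what is $\Reach_T$, and which inputs bring $\bar x(T)$ closest to $y$; (ii) how long does it take to bring all agents to $y$, and along which route; and (iii) how much is lost by acting greedily?

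\section{Finite-horizon recommendations}\label{sec:finite}

We start with one agent and one step. For $\sigma>0$ and $s\in\R$, define
\begin{equation*}
f_\sigma(s)=\max_{v\in\R}\,ve^{-\frac{(v-s)^2}{2\sigma}},\quad
v_\sigma(s)=\frac s2+\sqrt{\frac{s^2}4+\sigma}.
\end{equation*}
These are the unconstrained versions of the scalar optimal response and input of \cite[Lemmas~3 and~4]{GJF}. The maximum is attained only at $v_\sigma(s)$. The function $f_\sigma$ is positive, continuous, and strictly increasing, and
\begin{equation}
s_+\le f_\sigma(s)\le\sqrt{s_+^2+\sigma}\le s_++\sqrt\sigma;
\label{eqn:fbounds}
\end{equation}
see Appendix~\ref{sec:appendix}. For $p\in\R^d\setminus\{0\}$ we write $\sigma_i=p^\top S_ip/(2\alpha)$.

\begin{lemma}[Directional Response]\label{lem:direction}
For $x\in\R^d$ and $p\ne0$, the maximum of $p^\top\psi_i(x,u)$ over $u\in\R^d$ equals $f_{\sigma_i}(p^\top x)$. It is attained only at
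\begin{equation}
u_i^p(x)=x+\frac{S_ip}{2\alpha\,v_{\sigma_i}(p^\top x)}.
\label{eqn:policy}
\end{equation}
\end{lemma}
\begin{proof}
Let $s=p^\top x$ and $v=p^\top u$. If $v\le0$, then $p^\top\psi_i\le0<f_{\sigma_i}(s)$. Suppose $v>0$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\alpha(u-x)^\top A_i(u-x)\ge\frac{\alpha(v-s)^2}{p^\top S_ip}=\frac{(v-s)^2}{2\sigma_i},
\end{equation*}
with equality if and only if $u-x$ is a multiple of $S_ip$. Thus $p^\top\psi_i\le f_{\sigma_i}(s)$, with equality if and only if $u-x$ is such a multiple and $v=v_{\sigma_i}(s)$. This value satisfies $v-s=\sigma_i/v$, which determines the multiple and gives \eqref{eqn:policy}.
\end{proof}

We call $u_i(t)=u_i^p(x_i(t))$, with the same $p$ for all agents and times, a \emph{fixed-direction policy}. Associated with it is the single-topic recursion $s^p(0)=X(0)p$,
\begin{equation}
s_i^p(t+1)=a\sum_jw_{ij}s_j^p(t)+(1-a)f_{\sigma_i}(s_i^p(t)).
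\label{eqn:scalar}
\end{equation}
Put $h_T(p)=\pi^\top s^p(T)$ and $h_T(0)=0$.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $p\ne0$. All inputs in $\R^d$ satisfy $X(t)p\le s^p(t)$ for all $t$. Moreover, $p^\top\bar x(T)=h_T(p)$ if and only if $u_i(t)=u_i^p(x_i(t))$ for all $i$ and all $t<T$.
\end{lemma}
\begin{proof}
If $X(t)p\le s^p(t)$, then Lemma~\ref{lem:direction} gives
\begin{equation*}
p^\top\psi_i(x_i(t),u_i(t))\le f_{\sigma_i}(p^\top x_i(t))\le f_{\sigma_i}(s_i^p(t)).
\end{equation*}
As $W\ge0$, the first claim follows by induction, with equality throughout under \eqref{eqn:policy}. If $u_i(t)\ne u_i^p(x_i(t))$ for some $i$ and $t<T$, then $p^\top x_i(t+1)<s_i^p(t+1)$. This inequality stays strict at all later times, because $f_{\sigma_i}$ is strictly increasing and $a<1$. Since $\pi_i>0$, we obtain $p^\top\bar x(T)<h_T(p)$.
\end{proof}

We say that a horizon $T\ge1$ is \emph{unsaturated} if every fixed-direction policy, started at $X(0)$, takes its values in $\U$ for $t<T$. For $\U=\R^d$ every horizon is unsaturated; bounded sets are discussed in Remark~\ref{rem:unsaturated}.

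\begin{theorem}[Convexity]\label{thm:convex}
Let $T$ be unsaturated.
\begin{enumerate}[label=(\roman*)]
\item The set $\Reach_T$ is compact and convex, and its support function is $h_T$.
\item A boundary point of $\Reach_T$ with outer normal $p$ is reached by exactly one input sequence, the one generated by \eqref{eqn:policy}.
\item For every $y\in\R^d$,
\begin{equation}
\min_{u(\cdot)}\|\bar x(T)-y\|=\max_{\|p\|\le1}\big(p^\top y-h_T(p)\big),
\label{eqn:dual}
\end{equation}
and the function on the right is concave. If the value is positive, the maximizer $p$ is unique and \eqref{eqn:policy} generates the unique optimal input sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The set $\K=\{y: p^\top y\le h_T(p)\text{ for all }p\}$ is compact and convex, and $\Reach_T\subseteq\K$ by Lemma~\ref{lem:comparison}. For $\|p\|=1$, let $U(p)\in\U^{nT}$ be the input sequence generated by \eqref{eqn:policy}. It depends continuously on $p$. Let $E$ be the continuous map that sends an input sequence to $\bar x(T)$.

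Fix $y\in\K$, and define $g$ on the closed unit ball of $\R^d$ by
\begin{equation*}
g(rp)=E(rU(p))-y,\qquad r\in[0,1],\ \|p\|=1.
\end{equation*}
The sequences $rU(p)$ are admissible, since $\U$ is convex and contains $0$. The map $g$ is well defined and continuous, also at the origin, since $U$ is bounded. On the unit sphere,
\begin{equation*}
p^\top g(p)=h_T(p)-p^\top y\ge0.
\end{equation*}
If $g$ had no zero, Brouwer's theorem would give a fixed point $p$ of $-g/\|g\|$. It would satisfy $\|p\|=1$ and $p^\top g(p)=-\|g(p)\|<0$, a contradiction. Hence $y\in\Reach_T$, and $\Reach_T=\K$. The bound $h_T(p)$ is attained by \eqref{eqn:policy}, so $h_T$ is the support function.

(ii) Such a point $y$ satisfies $p^\top y=h_T(p)$, and Lemma~\ref{lem:comparison} applies.

(iii) Support functions are convex. If $y\in\Reach_T$, both sides of \eqref{eqn:dual} vanish. Otherwise, let $y'$ be the projection of $y$ onto $\Reach_T$. For $\|p\|\le1$ we have $p^\top y-h_T(p)\le p^\top(y-y')\le\|y-y'\|$. Both are equalities exactly for $p=(y-y')/\|y-y'\|$, which is an outer normal at $y'$. The claim follows from (ii).
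\end{proof}

The left side of \eqref{eqn:dual} is a nonconvex problem in $ndT$ variables. The right side has $d$ variables, and its objective is evaluated by one run of \eqref{eqn:scalar}. Once $p$ is known, the recommendation for an agent requires no information about the other agents. For a homogeneous population, the theorem also solves the problem for the full state.

\begin{corollary}[Identical Agents]\label{cor:identical}
Let $T$ be unsaturated, and suppose that all $A_i$ are equal and all $x_i(0)$ are equal. Then $\Reach_T$ does not depend on $W$, each of its points can be reached as a consensus at time $T$, and
\begin{equation*}
\min_{u(\cdot)}\sum_i\pi_i\|x_i(T)-y\|^2=\dist(y,\Reach_T)^2.
\end{equation*}
\end{corollary}
\begin{proof}
The vector $s^p(t)$ stays in the span of $\1$, so $h_T$ does not depend on $W$. The inputs $rU(p)$ are the same for all agents and thus preserve consensus. Finally, $\sum_i\pi_i\|x_i-y\|^2\ge\|\bar x-y\|^2$ by Jensen's inequality.
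\end{proof}

\begin{remark}\label{rem:unsaturated}
Let $A_i=I$ and let $\U$ contain the unit ball, as $[-1,1]^d$ does. Then $T$ is unsaturated whenever
\begin{equation*}
\max_i\|x_i(0)\|^2+\eps T+1/\alpha\le1.
\end{equation*}
Indeed, Lemma~\ref{lem:direction} and \eqref{eqn:fbounds} give $\|\psi_i(x,u)\|^2\le\|x\|^2+1/(2\alpha)$, so $\max_i\|x_i\|^2$ grows by at most $\eps$ per step. For $\|p\|=1$ we have $u_i^p(x)=x+\delta p$ with $\delta(p^\top x+\delta)=1/(2\alpha)$, so that $\|u_i^p(x)\|^2=\|x\|^2+1/\alpha-\delta^2$.
\end{remark}

\section{Minimum-time recommendations}\label{sec:time}

We now allow any $\U$ satisfying Assumption~\ref{ass:main}, with no condition on saturation, and let $\alpha\to\infty$. All other data are fixed, and implied constants may depend on them. Two time scales appear. An agent's response can be shrunk towards zero in a single step, whereas a new conviction takes a number of steps of order $1/\eps$ to build.

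\subsection{The fast phase}

Define $\Cset_0=\{\pi\}$ and
\begin{equation*}
\Cset_{k+1}=\{aW^\top c+(1-a)b:\ c\in\Cset_k,\ 0\le b\le c\}.
\end{equation*}
Let $\Z_k=X(0)^\top\Cset_k$, and let $\Z$ be the closure of $\bigcup_k\Z_k$. These sets depend only on $a$, $W$, and $X(0)$. Define also $G(s)=aWs+(1-a)s_+$ for $s\in\R^n$.

\begin{lemma}[Fast Phase]\label{lem:fast}
\begin{enumerate}[label=(\roman*)]
\item The sets $\Z_k$ form an increasing sequence of polytopes. The set $\Z$ is compact and convex, and
\begin{equation*}
[0,\bar x(0)]\subseteq\Z\subseteq\conv\{0,x_1(0),\dots,x_n(0)\}.
\end{equation*}
\item For every $\alpha$, each point of $\Z_k$ can be attained by $\bar x(k)$ with all opinions in this convex hull.
\item If $h$ is the support function of $\Z$, then $G^k(X(0)p)\to h(p)\1$ as $k\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction, each $\Cset_k$ is a linear image of a polytope and consists of nonnegative vectors with sum at most $1$. From $\pi\in\Cset_1$ we get $\Cset_k\subseteq\Cset_{k+1}$. Taking $b=0$ shows that $a^k\pi\in\Cset_k$, so $0\in\Z$.

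(ii) For $x\in\U$ and $\rho\in[0,1]$, the input $\rho x$ is admissible and $\psi_i(x,\rho x)=\rho e^{-\alpha(1-\rho)^2x^\top A_ix}x$. The scalar factor takes every value in $[0,1]$. We can therefore realize $X(t+1)=M_tX(t)$ with $M_t=aW+(1-a)\Delta_t$, for arbitrary diagonal matrices $\Delta_t$ with entries in $[0,1]$. The matrices $M_t$ are substochastic, and the vectors $M_0^\top\cdots M_{k-1}^\top\pi$ are exactly the elements of $\Cset_k$.

(iii) For $c\ge0$, the maximum of $(aW^\top c+(1-a)b)^\top s$ over $0\le b\le c$ is $c^\top G(s)$. By induction, $\max_{c\in\Cset_k}c^\top s=\pi^\top G^k(s)$. With $Y(k)=G^k(X(0)p)$, it follows that $\pi^\top Y(k)\to h(p)$. Moreover, $Y(k+1)=PY(k)+B(k)$ with $B(k)=(1-a)(-Y(k))_+\ge0$. Since $\pi^\top B(k)=\pi^\top(Y(k+1)-Y(k))\to0$, we have $B(k)\to0$. Then \eqref{eqn:mixing} gives $JY(k)\to0$.
\end{proof}

\subsection{The slow phase}

Write $\langle y,z\rangle_\ast=y^\top S^{-1}z$, and let $\ns{\cdot}$ be the associated norm. The cost of the slow phase will be
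\begin{equation}
D(z,y)=\inf_{0<\lambda<1}\frac{\ns{y-\lambda z}^2}{1-\lambda^2}.
\label{eqn:D}
\end{equation}
By Appendix~\ref{sec:appendix}, $D(z,y)=\ns{y}^2$ if $\langle y,z\rangle_\ast\le0$, and
\begin{equation}
D(z,y)=\tfrac12\big(\ns{y-z}\ns{y+z}+\ns y^2-\ns z^2\big)
\label{eqn:Dclosed}
\end{equation}
if $\langle y,z\rangle_\ast\ge0$. In particular, $D$ is continuous. The next lemma limits the speed of every policy, and the two that follow construct a policy that meets this limit.

\begin{lemma}[Speed Limit]\label{lem:speed}
Let $N_p(t)=\sum_i\pi_i(p^\top x_i(t))_+^2$. For all inputs, all $p$, and all $\alpha$,
\begin{equation*}
(p^\top\bar x(t))_+^2\le N_p(t),\quad N_p(t+1)\le N_p(t)+\eps\,p^\top Sp.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume $p\ne0$. The first inequality is Jensen's. By convexity of $s\mapsto s_+^2$, Lemma~\ref{lem:direction}, and \eqref{eqn:fbounds},
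\begin{align*}
(p^\top x_i(t+1))_+^2\le{}&a\sum_jw_{ij}(p^\top x_j(t))_+^2\\
&+(1-a)\big((p^\top x_i(t))_+^2+\sigma_i\big).
\end{align*}
Multiply by $\pi_i$, sum over $i$, and use $\pi^\top W=\pi^\top$.
\end{proof}

For $y,z\in\R^d$, $\lambda\in(0,1)$, and $\theta\in[0,1]$, put
\begin{equation}
m(\theta)=\sqrt{(1-\theta)\lambda^2+\theta},\quad
\xi(\theta)=\frac{(1-\theta)\lambda z+\theta y}{m(\theta)}.
\label{eqn:arc}
\end{equation}
The curve $\xi$ runs from $\xi(0)=z$ to $\xi(1)=y$.

\begin{lemma}[Tracking]\label{lem:arc}
Let $y,z\in\inte\U$ and $\lambda\in(0,1)$, and suppose that $\tau=\ns{y-\lambda z}^2/(1-\lambda^2)$ is positive. Start all agents at $z$ and apply
\begin{equation*}
u_i(t)=x_i(t)+\frac{S_i\,q(\eps t/\tau)}{2\alpha},\quad
q(\theta)=\frac{S^{-1}(y-\lambda z)}{\tau\,m(\theta)}.
\end{equation*}
For large $\alpha$ these inputs lie in $\U$, and $x_i(t)=\xi(\eps t/\tau)+O(\eps)$ uniformly in $i$ and $0\le t\le\tau/\eps$.
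\end{lemma}
\begin{proof}
We first ignore the constraint. Since $\|\psi_i\|\le\|u_i\|\le\|x_i\|+O(\eps)$, the opinions are uniformly bounded for $t\le\tau/\eps$. The acceptance factor in \eqref{eqn:model} is $\exp(-q^\top S_iq/(4\alpha))$. Expanding it gives
\begin{align*}
x_i(t+1)={}&\sum_jP_{ij}x_j(t)\\
&+\eps\big(S_iq-\tfrac12(q^\top S_iq)\,x_i(t)\big)+O(\eps^2).
\end{align*}
As $JX(0)=0$, \eqref{eqn:mixing} yields $x_i(t)=\bar x(t)+O(\eps)$. Averaging with the weights $\pi_i$, we obtain
\begin{equation*}
\bar x(t+1)=\bar x(t)+\eps\big(Sq-\tfrac12(q^\top Sq)\,\bar x(t)\big)+O(\eps^2).
\end{equation*}
Up to the $O(\eps^2)$ term, this is the Euler scheme with step $\eps/\tau$ for a linear differential equation with smooth coefficients on $[0,1]$. Since $\tau q^\top Sq=(1-\lambda^2)/m^2=2m'/m$, the equation is
\begin{equation*}
\xi'=\frac{y-\lambda z}{m}-\frac{m'}{m}\,\xi,\qquad \xi(0)=z.
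\end{equation*}
It reads $(m\xi)'=y-\lambda z$, so its solution is \eqref{eqn:arc}. The discrete Gr\"onwall inequality gives the error $O(\eps)$.

Finally, $(1-\theta)\lambda+\theta\le m(\theta)$ by concavity of the square root. Hence $\xi$ stays in $\conv\{0,z,y\}$, a compact subset of $\inte\U$. The inputs are within $O(\eps)$ of $\xi$, so they lie in $\U$ for large $\alpha$.
\end{proof}

\begin{lemma}[Exact Consensus]\label{lem:local}
Let $Q\subset\inte\U$ be a closed ball and let $R>0$. There is $C>0$ such that the following holds for all large $\alpha$. From any state in $\U^n$ with $\|X\|\le R$ and $\bar x\in Q$, all agents can be brought exactly to any $y'\in Q$ within $C(\log\alpha+\alpha\|y'-\bar x\|)$ steps.
\end{lemma}
\begin{proof}
Let $Q'\subset\inte\U$ be a larger concentric closed ball. We claim that there is $\kappa>0$ such that, for large $\alpha$, the equation $\psi_i(x,u)=\zeta$ has a solution $u\in\U$ whenever $\zeta\in Q'$ and $\|\zeta-x\|\le\kappa/\alpha$.

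Take $u=\rho\zeta$ with $1\le\rho\le1+\kappa/\alpha$, which is in $\U$ for large $\alpha$. Then $\psi_i(x,u)=\rho e^{-\beta(\rho)}\zeta$, where
\begin{equation*}
0\le\beta(\rho)=\alpha(\rho\zeta-x)^\top A_i(\rho\zeta-x)\le C_1\kappa^2/\alpha
\end{equation*}
and $C_1$ depends only on $Q'$ and the matrices $A_i$. Choose $\kappa=1/(2C_1)$, so that $\beta\le\kappa/(2\alpha)\le\log(1+\kappa/\alpha)$ for $\alpha\ge\kappa$. The factor $\rho e^{-\beta(\rho)}$ is then at most $1$ at $\rho=1$ and at least $1$ at $\rho=1+\kappa/\alpha$. The claim follows by continuity.

By \eqref{eqn:mixing}, $O(\log\alpha)$ neutral steps bring all opinions within $\alpha^{-2}$ of $\bar x$. The responses $\zeta_i=(\bar x-a\sum_jw_{ij}x_j)/(1-a)$ are then within $O(\alpha^{-2})$ of both $\bar x$ and $x_i$. They can be realized by the claim, and they produce exact consensus at $\bar x$. From there, the claim lets us move the consensus along $[\bar x,y']$ by any distance up to $(1-a)\kappa/\alpha$ per step.
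\end{proof}

\subsection{Minimum time and optimal route}

Combining the two phases gives the minimum time.

\begin{theorem}[Minimum Time]\label{thm:time}
Let $y\in\U$ and
\begin{equation*}
\tau^\ast=\min_{z\in\Z}D(z,y).
\end{equation*}
As $\alpha\to\infty$ with all other data fixed, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If horizons $T_\alpha$ and inputs in $\U$ achieve $\bar x(T_\alpha)\to y$, then $\liminf\eps T_\alpha\ge\tau^\ast$.
\item There are horizons with $\eps T_\alpha\to\tau^\ast$ and inputs in $\U$ such that $x_i(T_\alpha)\to y$ for all $i$.
\item If $y\in\inte\U$, the least number of steps needed to bring all agents exactly to $y$ is $\frac{2\alpha}{1-a}\tau^\ast+o(\alpha)$.
\end{enumerate}
If all agents start at the same opinion $z$, then $\tau^\ast=D(z,y)$.
\end{theorem}
\begin{proof}
(i) Consider a subsequence along which $\eps T_\alpha\to\tau<\infty$. Appending $\lceil\log\alpha\rceil$ neutral steps changes neither the final average nor $\tau$, so we may assume $T_\alpha\to\infty$. Fix $p\ne0$ and $k$. By Lemmas~\ref{lem:comparison} and~\ref{lem:speed},
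\begin{equation*}
(p^\top\bar x(T_\alpha))_+^2\le\sum_i\pi_i(s_i^p(k))_+^2+\eps T_\alpha\,p^\top Sp
\end{equation*}
once $T_\alpha\ge k$. By \eqref{eqn:fbounds}, $s^p(k)\to G^k(X(0)p)$ as $\alpha\to\infty$. Letting first $\alpha\to\infty$ and then $k\to\infty$, Lemma~\ref{lem:fast} gives
\begin{equation*}
(p^\top y)_+^2\le h(p)^2+\tau\,p^\top Sp\quad\text{for all }p.
\end{equation*}
By Lemma~\ref{lem:duality} in Appendix~\ref{sec:appendix}, this implies $\tau\ge\tau^\ast$.

(iii) Fix $\eta>0$. The convex set $\bigcup_k\Z_k\subseteq\U$ meets $\inte\U$, as it contains all points $a^k\bar x(0)$. Its points in $\inte\U$ are therefore dense in $\Z$. Choose $k$ and $z\in\Z_k\cap\inte\U$ with $D(z,y)<\tau^\ast+\eta$. By Lemmas~\ref{lem:fast} and~\ref{lem:local}, consensus at $z$ can be reached in $k+O(\log\alpha)$ steps.

If $z=y$, no further steps are needed. Otherwise, $y=\lambda z$ holds for at most one $\lambda$, so we can choose $\lambda\in(0,1)$ such that the number $\tau$ of Lemma~\ref{lem:arc} satisfies $0<\tau<\tau^\ast+\eta$. After $\lfloor\tau/\eps\rfloor$ steps of the policy of that lemma, all opinions are within $O(\eps)$ of $y$. Lemma~\ref{lem:local} completes the transfer in $O(\log\alpha)$ steps. Since $\eta$ is arbitrary, this matches the lower bound (i).

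(ii) For $\eta\in(0,1)$, the target $(1-\eta)y$ is interior, and $\tau^\ast$ depends continuously on the target. Apply (iii) to $(1-\eta)y$, and let $\eta\to0$ sufficiently slowly as $\alpha\to\infty$.

Finally, if all agents start at $z$, then $\Z=[0,z]$ by Lemma~\ref{lem:fast}. For $\rho\in[0,1]$ we have $1-\lambda^2\le1-(\lambda\rho)^2$, so \eqref{eqn:D} gives $D(\rho z,y)\ge D(z,y)$.
\end{proof}

The sensitivities enter $\tau^\ast$ only through $S^{-1}$, the weighted harmonic mean of the matrices $A_i$. Initial disagreement enters only through $\Z$. Since $\bar x(0)\in\Z$, a divided population is, to leading order, never slower to steer than a unanimous one with the same average.

We next show that the route of Lemma~\ref{lem:arc} is forced.

\begin{theorem}[Optimal Route]\label{thm:route}
Let all agents start at $z$, and let $y\in\U\setminus[0,z]$ satisfy $\langle y,z\rangle_\ast>0$. Define $\xi$ by \eqref{eqn:arc} with
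\begin{equation}
\lambda=\frac{\ns{y+z}-\ns{y-z}}{\ns{y+z}+\ns{y-z}}.
\label{eqn:lambda}
\end{equation}
If inputs and horizons satisfy $\bar x(T_\alpha)\to y$ and $\eps T_\alpha\to D(z,y)$ as $\alpha\to\infty$, then $\bar x(\lfloor\theta T_\alpha\rfloor)\to\xi(\theta)$ for every $\theta\in(0,1)$.
\end{theorem}
\begin{proof}
Let $\tau=D(z,y)$, which is positive since $y\notin[0,z]$, and let $p=S^{-1}(y-\lambda z)$. By Appendix~\ref{sec:appendix}, $\lambda\in(0,1)$ attains the infimum in \eqref{eqn:D}. The value and the stationarity condition give the first two of the identities
\begin{equation}
p^\top Sp=\tau(1-\lambda^2),\quad p^\top z=\lambda\tau,\quad p^\top y=\tau,
\label{eqn:identities}
\end{equation}
and the third follows from $y=Sp+\lambda z$. Thus $N_p(0)=\lambda^2\tau^2$ and $\liminf N_p(T_\alpha)\ge\tau^2$, while each step increases $N_p$ by at most $\eps\tau(1-\lambda^2)$. Let $t=\lfloor\theta T_\alpha\rfloor$. Bounding $N_p$ forward from time $0$ and backward from time $T_\alpha$ shows that both $N_p(t)$ and $N_p(t+1)$ tend to $\tau^2m(\theta)^2$.

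Let $r$ be a limit point of the bounded vectors $(X(t)p)_+$. By Lemma~\ref{lem:direction} and \eqref{eqn:fbounds},
\begin{equation*}
(X(t+1)p)_+\le P\,(X(t)p)_++O(\sqrt\eps)\1.
\end{equation*}
Hence $\sum_i\pi_i(Pr)_i^2\ge\sum_i\pi_ir_i^2$. As $\pi^\top P=\pi^\top$, equality must hold in Jensen's inequality $(Pr)_i^2\le\sum_jP_{ij}r_j^2$ for each $i$. Since $P$ is irreducible with positive diagonal, $r$ is a multiple of $\1$, so $r=\tau m(\theta)\1>0$. Therefore $p^\top\bar x(t)\to\tau m(\theta)$.

By Lemma~\ref{lem:speed}, $\bar x(t)$ is bounded, and each of its limit points $\zeta$ satisfies
\begin{equation*}
\nu^\top\zeta\le H(\nu):=\sqrt{(\nu^\top z)_+^2+\theta\tau\,\nu^\top S\nu}
\end{equation*}
for all $\nu\in\R^d$. By \eqref{eqn:identities}, $H(p)=\tau m(\theta)$, so equality holds at $\nu=p$. The function $H$ is differentiable there, and thus
\begin{equation*}
\zeta=\nabla H(p)=\frac{\lambda z+\theta(y-\lambda z)}{m(\theta)}=\xi(\theta),
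\end{equation*}
as claimed.
\end{proof}

To see the shape of this route, decompose $\xi$ with respect to $\langle\cdot,\cdot\rangle_\ast$ along and across $y-\lambda z$. By \eqref{eqn:identities}, $p^\top\xi=\tau m$, so the first component is proportional to $m$. By \eqref{eqn:arc}, the second is proportional to $1/m$. Unless $y$ and $z$ are parallel, the route is therefore an arc of a hyperbola. Whenever conviction in the chosen direction doubles, conviction in the orthogonal directions is halved. The recommender pushes along $y-\lambda z$ rather than $y-z$ to compensate for this erosion.

\subsection{The cost of greedy targeting}

For compact $\U$, a \emph{greedy policy} chooses each $u_i(t)\in\U$ to minimize $\|x_i(t+1)-y\|$, with ties broken arbitrarily. In the setting of \cite{GJF}, where $y=1$, this is the optimal policy. The next theorem shows that it can fail with two topics, both for isotropic agents and for the all-ones target.

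\begin{theorem}[Greedy Suboptimality]\label{thm:greedy}
Let $\U=[-1,1]^2$ and $\eta\in(0,1)$, and let all agents start at $z$. Consider either of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $A_i=I$, $z=(1,0)$, $y=(1/2,\eta)$;
\item $A_i=\diag(1,\eta^2)$, $z=(1,-1)$, $y=(1,1)$.
\end{enumerate}
Then $\tau^\ast>0$. If a greedy policy achieves $\bar x(T_\alpha)\to y$ as $\alpha\to\infty$, then $\liminf\eps T_\alpha\ge\frac{3}{8\eta}\,\tau^\ast$.
\end{theorem}
\begin{proof}
The set $\psi_i(x,\U)$ contains $[0,x]$ by the proof of Lemma~\ref{lem:fast}. It also lies within $O(\alpha^{-1/2})$ of this segment, because $\|u-x\|\exp(-\alpha(u-x)^\top A_i(u-x))=O(\alpha^{-1/2})$ uniformly in $u$ and $x$.

Suppose that all $x_i(k)$ tend to a point $z_k$ as $\alpha\to\infty$. The set of possible values of $x_i(k+1)$ then tends to $[az_k,z_k]$ in the Hausdorff distance. The greedy choice thus tends to the unique point of this segment closest to $y$. By induction, $z_k=\max\{a^k,\rho\}z$, where $\rho=y^\top z/\|z\|^2$ equals $1/2$ in case (a) and $0$ in case (b).

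Since $z_k\ne y$ for all $k$, we have $T_\alpha\to\infty$. Let $\eps T_\alpha\to\tau<\infty$ along a subsequence. Apply Lemma~\ref{lem:speed} from time $k$, and let $\alpha\to\infty$ and then $k\to\infty$. This gives
\begin{equation*}
(p^\top y)_+^2\le(\rho\,p^\top z)_+^2+\tau\,p^\top Sp\quad\text{for all }p.
\end{equation*}
By Lemma~\ref{lem:duality} with $\K=[0,\rho z]$ and the last step of the proof of Theorem~\ref{thm:time}, $\tau\ge D(\rho z,y)$.

In both cases $y\notin[0,z]$, so $\tau^\ast>0$. In case (a), \eqref{eqn:Dclosed} gives $D(z/2,y)=\frac12(\eta\sqrt{1+\eta^2}+\eta^2)\ge\eta/2$, while $\lambda=1/2$ in \eqref{eqn:D} gives $\tau^\ast\le4\eta^2/3$. In case (b), $D(0,y)=1+\eta^2$, while \eqref{eqn:Dclosed} gives $\tau^\ast=2\eta$.
\end{proof}

The greedy policy starts by shrinking the opinions, since this reduces the distance to the target at once. In doing so, it discards the conviction that the optimal policy gradually exchanges for progress on the other topic.

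\section{Numerical examples}\label{sec:example}

We evaluate the formulas of Section~\ref{sec:time} for $\U=[-1,1]^2$ and $y=(1,1)$. All values are exact limits as $\alpha\to\infty$, with time measured in units of $2\alpha/(1-a)$ steps.

First, let $A_i=I$ and let all agents start at $z=(1,0)$, so that they already agree with the target on the first topic. Moving a single isolated topic from $0$ to $1$ takes time $1$. Here \eqref{eqn:Dclosed} gives $\tau^\ast=(1+\sqrt5)/2\approx1.618$. Along the optimal route, $\lambda=(\sqrt5-1)/(\sqrt5+1)$, and the first coordinate of \eqref{eqn:arc} has minimum $2\sqrt\lambda/(1+\lambda)=2/\sqrt5\approx0.894$. By Theorem~\ref{thm:route}, every asymptotically optimal policy temporarily gives up about a tenth of the support on the topic that it had already won.

Second, take two agents that start at $0$, with $A_1=\diag(1,M)$ and $A_2=\diag(M,1)$. For large $M$, each is open-minded on one topic only. Either agent alone needs time $1+M$. If they are connected by a symmetric $W$, then $S=\frac12(1+1/M)I$, and bringing both to the target takes time $4M/(M+1)<4$. Each agent receives one topic mainly from the recommender and the other from its neighbor. A network can thus be arbitrarily faster to steer than any of its members. For one topic and a unanimous start this cannot happen, since then $S\le\max_iS_i$.

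\section{Conclusion}\label{sec:conclusion}

We studied recommendations that are accepted or discounted jointly across topics. The scalar greedy law of \cite{GJF} remains the basic ingredient, but it must be applied to a fixed linear objective rather than to the current distance from the target. For unsaturated horizons, this gives an exact convex description of the reachable average opinions. Under strong confirmation bias, it leads to the leading-order minimum time for constrained recommendations and to the hyperbolic routes of Theorem~\ref{thm:route}.

We have not determined whether $\Reach_T$ remains convex at finite $\alpha$ when the constraint is active. The finite-horizon control of the full opinion profile of a heterogeneous population also remains open.

\appendices
\section{Properties of the functions $f_\sigma$ and $D$}\label{sec:appendix}

\emph{The function $f_\sigma$.} The expression $ve^{-(v-s)^2/(2\sigma)}$ is positive exactly for $v>0$, and its derivative has the sign of $\sigma-v(v-s)$. Its only maximizer is thus the positive root $v_\sigma(s)$. Writing $f_\sigma(s)=\max_\delta(s+\delta)e^{-\delta^2/(2\sigma)}$ exhibits $f_\sigma$ as an attained maximum of strictly increasing affine functions. It is therefore convex, continuous, and strictly increasing. Positivity and the choice $\delta=0$ give the lower bound in \eqref{eqn:fbounds}. The upper bound follows from
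\begin{equation*}
(s_++|\delta|)^2\le(s_+^2+\sigma)\Big(1+\frac{\delta^2}\sigma\Big)\le(s_+^2+\sigma)e^{\delta^2/\sigma}.
\end{equation*}

\emph{The function $D$.} Write $y-\lambda z=\frac{1+\lambda}2(y-z)+\frac{1-\lambda}2(y+z)$ and $\mu=\frac{1+\lambda}{1-\lambda}\in(1,\infty)$. The quotient in \eqref{eqn:D} becomes
\begin{equation*}
\frac\mu4\ns{y-z}^2+\frac1{4\mu}\ns{y+z}^2+\frac12\big(\ns y^2-\ns z^2\big).
\end{equation*}
If $\langle y,z\rangle_\ast\le0$, this is nondecreasing in $\mu$, and its infimum is $\ns y^2$. This value agrees with \eqref{eqn:Dclosed} when $\langle y,z\rangle_\ast=0$. If $\langle y,z\rangle_\ast>0$ and $y\ne z$, the minimum is attained at $\mu=\ns{y+z}/\ns{y-z}>1$, which gives \eqref{eqn:Dclosed} and \eqref{eqn:lambda}. If $y=z$, the infimum is $0$, again as in \eqref{eqn:Dclosed}.

\begin{lemma}\label{lem:duality}
Let $\K\subset\R^d$ be compact and convex, with $0\in\K$ and support function $h_\K$, and let $\tau\ge0$. If $(p^\top y)_+^2\le h_\K(p)^2+\tau\,p^\top Sp$ for all $p$, then $D(z,y)\le\tau$ for some $z\in\K$.
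\end{lemma}
\begin{proof}
Consider the set
\begin{equation*}
\K_\tau=\{\lambda z+\sqrt\tau\,\omega:\ z\in\K,\ \lambda\ge0,\ \lambda^2+\ns\omega^2\le1\},
\end{equation*}
which is Firey's quadratic sum \cite{Firey} of $\K$ and an ellipsoid. It is compact. It is convex because the cone $\{(\lambda z,\lambda):z\in\K,\ \lambda\ge0\}$ is convex. Since $h_\K\ge0$, its support function is
\begin{align*}
&\max_{0\le\lambda\le1}\Big(\lambda h_\K(p)+\sqrt{1-\lambda^2}\sqrt{\tau\,p^\top Sp}\Big)\\
&\qquad=\sqrt{h_\K(p)^2+\tau\,p^\top Sp}.
\end{align*}
Hence $y\in\K_\tau$, so $\ns{y-\lambda z}^2\le\tau(1-\lambda^2)$ for some $z\in\K$ and $\lambda\in[0,1]$. If $\lambda<1$, then $D(z,y)\le\tau$ by \eqref{eqn:D}, using continuity in $\lambda$ when $\lambda=0$. If $\lambda=1$, then $y=z$ and $D(z,y)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GJF}
P.~Gr\"unter, K.~H. Johansson, and A.~Fontan, ``On personal recommendations in social networks,'' arXiv:2609.17011, 2026.

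\bibitem{DeGroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, no.~345, pp.~118--121, 1974.

\bibitem{Deffuant}
G.~Deffuant, F.~Amblard, and G.~Weisbuch, ``Modelling group opinion shift to extreme: The smooth bounded confidence model,'' arXiv:cond-mat/0410199, 2004.

\bibitem{Campaign}
R.~Hegselmann, S.~K\"onig, S.~Kurz, C.~Niemann, and J.~Rambau, ``Optimal opinion control: The campaign problem,'' arXiv:1410.8419, 2014.

\bibitem{Sprenger}
B.~Sprenger, G.~De~Pasquale, R.~Soloperto, J.~Lygeros, and F.~D\"orfler, ``Control strategies for recommendation systems in social networks,'' arXiv:2403.06152, 2024.

\bibitem{Mariano}
S.~Mariano and P.~Frasca, ``Optimal control synthesis of closed-loop recommendation systems over social networks,'' arXiv:2603.10275, 2026.

\bibitem{Bartel}
H.~Bartel, M.~Burger, S.~Glendinning, S.~N. Gomes, and M.-T. Wolfram, ``The importance of importance: Controlling multidimensional opinion dynamics through influencing topic weighting,'' arXiv:2612.13375, 2026.

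\bibitem{Hazla}
J.~H\c{a}z{\l}a, Y.~Jin, E.~Mossel, and G.~Ramnarayan, ``A geometric model of opinion polarization,'' arXiv:1910.05274, 2019.

\bibitem{Dean}
S.~Dean and J.~Morgenstern, ``Preference dynamics under personalized recommendations,'' arXiv:2205.13026, 2022.

\bibitem{Gutkin}
E.~Gutkin, E.~A. Jonckheere, and M.~Karow, ``Convexity of the joint numerical range: Topological and differential geometric viewpoints,'' \emph{Linear Algebra Appl.}, vol.~376, pp.~143--171, 2004.

\bibitem{CDRS}
V.~Chandrasekaran, T.~Duff, J.~I. Rodriguez, and K.~Shu, ``Lagrangian dual sections: A topological perspective on hidden convexity,'' arXiv:2510.06112, 2025.

\bibitem{Firey}
W.~J. Firey, ``$p$-means of convex bodies,'' \emph{Math. Scand.}, vol.~10, pp.~17--24, 1962.

\end{thebibliography}

\end{document}
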